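# A simple convergence proof for the primal-dual algorithm of Young programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Mályusz and Varga [11] proposed a primal-dual algorithm for the Young programming problem. They stated that it converges under the standing assumptions of the problem alone: a continuous, strictly decreasing bijection $\varphi$ of $(0,\infty)$, a matrix of full row rank, and positive starting vectors. Their proof couples the primal and dual steps through an identity which, as we show, is false. We prove their theorem at full strength and without any coupling. The algorithm splits into two independent runs of the row action method, and one combinatorial lemma on closed walks shows that each run is bounded. The proof uses neither the duality theorem nor any estimate of the objective function near the boundary of the positive orthant.

## 1 Introduction

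This paper gives a self-contained proof of the main theorem of Mályusz and Varga [11, Theorem 5.1]. The theorem concerns Young programming, a symmetric form of separable Bregman divergence minimization under linear constraints, due to Mályusz [10] and Kas et al. [7].

The row action method for such problems goes back to Bregman [3]; see also Csiszár [6] and Censor and Lent [4]. Its classical convergence proof is short once the iterates are known to stay in a compact subset of the open orthant. In [7] and [11, Theorem 4.1] this is ensured by additional conditions on the data. A general theory for Legendre functions was developed by Bauschke and Borwein [2]. There a common hypothesis, made for instance in [8, assumption H0], is that the conjugate function has an open domain. In our setting this means $\int_1^\infty\varphi=\infty$.

The primal-dual algorithm was designed to remove such conditions. Its analysis in [11] uses the duality theorem of [7], an identity joining the primal and dual steps, and boundary limits of the objective function. The identity is false, even on the iterates of the algorithm (Section 6), and we know of no other proof of the theorem.

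Our proof needs none of these three ingredients, and the existence of optimal solutions comes out as a by-product. It adds to the classical argument only a boundedness proof, in which the one property of $\varphi$ used is that it reverses order. It does take more space than the invalid argument in [11], which leaves boundedness unproved. Beyond elementary analysis it uses Tychonoff's theorem and transfinite recursion.

For orthogonal projections onto finitely many hyperplanes, boundedness was proved by Aharoni et al. [1]; see also Meshulam [12]. The closest nonlinear results concern the persistence of chemical reaction networks and are due to Craciun [5] and OpenAI [13]. We owe to [13] the idea of testing a trajectory with a linear function whose slope approximates the rescaled state, so that approximate orthogonality becomes exact. In [13] the slopes come from a piecewise affine barrier, built for exponential $\varphi$ by induction on the dimension and by gluing across scales. Lemma 4.2 below replaces that construction and applies to every admissible $\varphi$.

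Two further devices are borrowed. Inequality (5) is cyclic monotonicity in the sense of Rockafellar [14]. Continuing the iteration of a discontinuous map past limit ordinals is also a known technique, used for example in Kukushkin's work on improvement paths [9].

Sections 2 and 3 recall the problem and prove the few standard facts that we need. Section 4 treats the row action method, and Section 5 deduces the main theorem.

## 2 Inaccuracy functions

Throughout, $\varphi:(0,\infty)\to(0,\infty)$ is continuous and strictly decreasing, with $\lim_{t\to0^+}\varphi(t)=\infty$ and $\lim_{t\to\infty}\varphi(t)=0$. Its inverse $\psi$ has the same properties. Both functions act on vectors coordinatewise, and $x\cdot z$ denotes the scalar product.

**Definition 2.1 (Inaccuracy function).** For positive vectors $x,z\in\mathbb R^n$, let

$$S_\varphi(x,z)=\sum_{j=1}^n\int_{\psi(z_j)}^{x_j}\bigl(z_j-\varphi(t)\bigr)\,dt .$$

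**Lemma 2.1.** *The following hold for positive vectors.*

*(i) $S_\varphi$ is continuous and nonnegative, and $S_\varphi(x,z)=0$ if and only if $z=\varphi(x)$.*

*(ii) $S_\varphi(x,z)=S_\psi(z,x)$.*

*(iii) $S_\varphi(x,z)+S_\varphi(x',z')-S_\varphi(x,z')-S_\varphi(x',z)=(x-x')\cdot(z-z')$.*

*(iv) For fixed $x$, the sublevel sets of $S_\varphi(x,\cdot)$ are bounded.*

*Proof.* The integrand has the sign of $t-\psi(z_j)$, which gives (i). The $j$th term on either side of (ii) is the area enclosed by the graph of $\varphi$ and the horizontal and vertical lines through $(x_j,z_j)$.

The $j$th terms of $S_\varphi(x,z)$ and $S_\varphi(x',z)$ differ by $\int_{x'_j}^{x_j}(z_j-\varphi(t))\,dt$, which gives (iii). Taking $x'=x/2$, we also get $S_\varphi(x,z)\ge\frac{x_j}{2}\bigl(z_j-\varphi(x_j/2)\bigr)$ for each $j$, and (iv) follows. □

## 3 Duality

Let $A\in\mathbb R^{m\times n}$ have linearly independent rows $a^1,\dots,a^m$. Let $q=n-m$, and let the rows $b^1,\dots,b^q$ of $B$ form a basis of the null space of $A$. Given $\hat x>0$ and $\hat z>0$, put

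$$\mathcal P^+=\{x>0:Ax=A\hat x\},\qquad \mathcal D^+=\{z>0:Bz=B\hat z\}.$$

The equation $Bz=B\hat z$ says that $z-\hat z$ lies in the row space of $A$.

**Problem 3.1 (Young programming).** The primal problem is to minimize $S_\varphi(x,\hat z)$ over $x\in\mathcal P^+$. The dual problem is to minimize $S_\varphi(\hat x,z)$ over $z\in\mathcal D^+$.

We call $(x^*,z^*)\in\mathcal P^+\times\mathcal D^+$ an *equilibrium pair* if $z^*=\varphi(x^*)$. We do not assume that one exists.

**Lemma 3.1.** *If $(x^*,z^*)$ is an equilibrium pair, then $x^*$ and $z^*$ are the unique primal and dual optimal solutions. In particular, there is at most one equilibrium pair.*

*Proof.* For $x\in\mathcal P^+$ and $z\in\mathcal D^+$ we have $(x-x^*)\cdot(z-z^*)=0$. Lemma 2.1 therefore gives

$$S_\varphi(x,z)=S_\varphi(x,z^*)+S_\varphi(x^*,z).$$

Put first $z=\hat z$, then $x=\hat x$, and apply Lemma 2.1(i). □

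**Remark 3.1.** By Lemma 2.1(ii), exchanging $(\varphi,A,\hat x)$ with $(\psi,B,\hat z)$ exchanges the primal and dual problems. It also exchanges the two members of an equilibrium pair.

## 4 Convergence of the row action algorithm

Extend the list of rows periodically by $a^{k+m}=a^k$.

> **Algorithm 1** Row action algorithm
>
> $z^0:=\hat z$, $\;x^0:=\psi(\hat z)$
>
> **for** $k=1,2,\dots$ **do**
>
> $\qquad x^k:=\operatorname{argmin}\{S_\varphi(x,z^{k-1}):x>0,\ a^k\cdot x=a^k\cdot\hat x\}$
>
> $\qquad z^k:=\varphi(x^k)$

The description of a single step is classical.

**Lemma 4.1.** *Each minimum in Algorithm 1 is attained at a unique point. Moreover, $z^k-z^{k-1}$ is a multiple of $a^k$, and*

$$S_\varphi(\hat x,z^{k-1})=S_\varphi(x^k,z^{k-1})+S_\varphi(\hat x,z^k).\tag{1}$$

*Proof.* Write $a=a^k$ and $z=z^{k-1}$. On the open interval $\{t:z+ta>0\}$ consider the continuous function

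$$g(t)=\sum_j a_j\psi(z_j+ta_j)-a\cdot\hat x .$$

Every term of the sum is nonincreasing in $t$. If $a$ has a negative entry, some term tends to $-\infty$ at the right end of the interval. Otherwise the right end is $+\infty$, and $g(t)\to-a\cdot\hat x<0$. In both cases $g$ takes a negative value. Replacing $a$ by $-a$ shows that $g$ also takes a positive value, so it has a zero $t$.

Put $z'=z+ta$ and $x'=\psi(z')$. Then $a\cdot x'=a\cdot\hat x$. For every $x>0$ with $a\cdot x=a\cdot\hat x$, Lemma 2.1 gives

$$S_\varphi(x,z)=S_\varphi(x',z)+S_\varphi(x,z').$$

Hence $x'$ is the unique minimizer, and $x=\hat x$ gives (1). □

Equation (1) bounds $z^k$ from above. It need not keep $z^k$ away from the boundary, because $S_\varphi(\hat x,z)$ stays finite as $z_j\to0$ when $\int_1^\infty\varphi<\infty$. So we must bound $x^k$ in another way. The next lemma is the tool for this.

**Lemma 4.2.** *Let $Q\subset\mathbb R^n$ be nonempty and compact, and let $F:Q\to Q$ be a map without fixed points, not necessarily continuous. Then there are finitely many points $r^0,r^1,\dots,r^L=r^0$ in $Q$ such that*

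$$\sum_{s=0}^{L-1}(r^{s+1}-r^s)\cdot u^s>0\tag{2}$$

*whenever the vectors $u^0,\dots,u^{L-1}\in\mathbb R^n$ satisfy, for all $j,s,s'$,*

$$F_j(r^s)>F_j(r^{s'})\ \Longrightarrow\ u^s_j>u^{s'}_j .\tag{3}$$

A periodic orbit of $F$ would do. Such an orbit passes each level of each coordinate equally often upwards and downwards, and by (3) the upward steps carry the larger weights. In general we take a transfinite periodic orbit and shorten it.

*Proof.* A *tour* of length $\lambda$, an ordinal, is a family $(r^\alpha)_{\alpha\le\lambda}$ in $Q$ with two properties:

- $r^\lambda=r^0\ne r^1$;
- for each limit ordinal $\beta\le\lambda$, the point $r^\beta$ is a cluster point of $r^\alpha$, and also of $F(r^\alpha)$, as $\alpha\uparrow\beta$.

*Step* $\alpha$ leads from $r^\alpha$ to $r^{\alpha+1}$. It *crosses* the level $(j,t)$ upwards if $r^\alpha_j<t<r^{\alpha+1}_j$, and downwards if $r^\alpha_j>t>r^{\alpha+1}_j$. The *value* of this crossing is $F_j(r^\alpha)$. An *overshoot* is an upward crossing with value less than $t$, or a downward crossing with value greater than $t$.

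A *link* consists of a coordinate $j$, an open interval $I$, and two steps that cross all levels $(j,t)$ with $t\in I$ in opposite directions, the upward step having strictly larger value. The link *uses* these crossings. A tour is *balanced* if some finite set of links uses every overshoot and uses no crossing twice.

*(a) There is a balanced tour.* Start anywhere in $Q$ and put $r^{\alpha+1}=F(r^\alpha)$. At a limit ordinal $\beta$, compactness lets us choose $r^\beta$ as a cluster point of $F(r^\alpha)=r^{\alpha+1}$ as $\alpha\uparrow\beta$. There are more ordinals than points of $Q$, so some point occurs twice. The part between two occurrences is a tour, since $F$ has no fixed point. It has no overshoots, so it is balanced.

*(b) A balanced tour of least length is finite.* Suppose its length is $\beta+l$, with $\beta$ a limit ordinal and $l$ finite. Fix its links. We shall jump to $r^\beta$ from an earlier term, after reserving steps to link with the overshoots of the jump.

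Fix $j$ and put

$$\theta=r^\beta_j,\qquad H=\{r:r_j\ge\theta\},\qquad J=(\theta-\eta,\theta).$$

For all sufficiently small $\eta>0$, the same links in coordinate $j$ have intervals containing $J$, and the other links in that coordinate have intervals disjoint from $J$. Let $c$ be the number of the former.

If some step leaves $H$ and belongs to none of these $c$ links, *reserve* one such step. For small $\eta$ it crosses all levels in $J$ downwards. These crossings are unused, so they are not overshoots. Hence

$$\text{the value of the reserved step in coordinate } j\text{ is at most }\theta-\eta.\tag{4}$$

Do the same for the half-space $\{r:r_j\le\theta\}$, with directions reversed. Do this for every $j$, and fix one $\eta$ small enough for all $2n$ cases.

Choose $\gamma$ with $0<\gamma<\beta$ and $\|F(r^\gamma)-r^\beta\|_\infty<\eta$. Take it so large that no step $\alpha$ with $\gamma\le\alpha<\beta$ is reserved or belongs to a link. Delete the terms strictly between $\gamma$ and $\beta$. This gives a tour of length $\gamma+1+l<\beta$ in which all links and reserved steps survive. Only the new step from $r^\gamma$ to $r^\beta$ can have unused overshoots.

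Suppose the new step has overshoots in coordinate $j$. By symmetry we may assume that they are upward, so $r^\gamma\notin H$. We claim that a step was reserved for $H$.

Indeed, the old tour enters $H$ at least $c+1$ times. It does so once between $\gamma$ and $\beta$, and also by the upward steps of the $c$ links, which are distinct because no crossing is used twice. Read the old tour cyclically. After each of these entries, and no later than the start of the next one, there is a first term outside $H$. Since $H$ is closed, that term is reached by a step and not at a limit ordinal. Thus $c+1$ different steps leave $H$. At most $c$ of them belong to the $c$ links, which proves the claim.

The overshoots of the new step in coordinate $j$ fill the interval $I=(\max\{r^\gamma_j,F_j(r^\gamma)\},\theta)\subseteq J$, and their value $F_j(r^\gamma)$ exceeds $\theta-\eta$. By (4), the new step and the reserved step form a link on $I$, and its crossings were previously unused. Adding at most one such link for each $j$ balances the shorter tour, a contradiction.

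*(c) A finite balanced tour satisfies (2).* Fix a level $(j,t)$ with $t$ different from all the numbers $r^s_j$ and $F_j(r^s)$. The tour crosses it equally often in both directions. The links pair off some of these crossings. The remaining upward crossings have values above $t$, and the remaining downward ones have values below $t$; pair them arbitrarily. In every pair the upward crossing has the larger value. By (3),

$$d_j(t):=\sum_{s:\ r^s_j<t<r^{s+1}_j}u^s_j\;-\sum_{s:\ r^s_j>t>r^{s+1}_j}u^s_j\ \ge\ 0,$$

with strict inequality if the level is crossed at all. The sum in (2) equals $\sum_j\int d_j(t)\,dt$, which is positive because $r^1\ne r^0$. □

**Lemma 4.3.** *The sequence $(x^k)$ of Algorithm 1 is bounded.*

*Proof.* Suppose that $R_N=\max_{0\le k\le N}\|x^k\|\to\infty$, and let $Q$ be the closed unit ball. For $r\in Q\setminus\{0\}$, let $k(N,r)$ be the *first* index that minimizes $r\cdot z^k$ over $0\le k\le N$. For $r=0$ every index is a minimizer, and we choose $k(N,0)\le N$ with $\|x^{k(N,0)}\|=R_N$. Define

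$$F_N:Q\to Q,\qquad F_N(r)=x^{k(N,r)}/R_N .$$

By Tychonoff's theorem the product space $Q^Q$ is compact, so $(F_N)$ has a cluster point $F:Q\to Q$. Thus on any given finite subset of $Q$, some subsequence of $(F_N)$ converges to $F$.

The map $F$ has no fixed point. First, $\|F(0)\|=1$. Next, suppose that $F(r)=r\ne0$, and write $k=k(N,r)$. Along a subsequence, $x^k/R_N\to r$. Along a further subsequence, $k\ge1$ and $a^k$ is one fixed row $a$. Then

$$a\cdot r=\lim\frac{a\cdot x^k}{R_N}=\lim\frac{a\cdot\hat x}{R_N}=0 .$$

Since $z^k-z^{k-1}$ is a multiple of $a$, we get $r\cdot z^{k-1}=r\cdot z^k$. This contradicts the choice of $k$ as the first minimizer.

Now take the points $r^0,\dots,r^L=r^0$ of Lemma 4.2. Choose $N$ so that every strict inequality $F_j(r^s)>F_j(r^{s'})$ also holds for $F_N$. Since $-\varphi$ is strictly increasing, the vectors

$$u^s=-z^{k(N,r^s)}=-\varphi\bigl(R_NF_N(r^s)\bigr)$$

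satisfy (3). On the other hand, the definition of $k(N,r^{s+1})$ gives $r^{s+1}\cdot u^s\le r^{s+1}\cdot u^{s+1}$. Therefore

$$\sum_{s=0}^{L-1}(r^{s+1}-r^s)\cdot u^s\le\sum_{s=0}^{L-1}\bigl(r^{s+1}\cdot u^{s+1}-r^s\cdot u^s\bigr)=0,\tag{5}$$

contrary to (2). □

The rest is the classical argument of Bregman [3] and Csiszár [6].

**Theorem 4.4.** *Every instance of Problem 3.1 has a unique equilibrium pair $(x^*,z^*)$, and the iterates $(x^k,z^k)$ of Algorithm 1 converge to it.*

*Proof.* By Lemma 4.1, $z^k\in\mathcal D^+$, the sequence $S_\varphi(\hat x,z^k)$ is nonincreasing, and $S_\varphi(x^k,z^{k-1})\to0$. The sequence $(z^k)$ is bounded by Lemma 2.1(iv), and $(x^k)$ is bounded by Lemma 4.3. Since $z^k=\varphi(x^k)$, both stay in a compact subset of the open orthant.

Every cluster point $(x,x')$ of $(x^k,x^{k-1})$ satisfies $S_\varphi(x,\varphi(x'))=0$, that is, $x=x'$. Hence $x^k-x^{k-1}\to0$. Each equation of $Ax=A\hat x$ is satisfied by one of $x^{k+1},\dots,x^{k+m}$, so $Ax^k\to A\hat x$.

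It follows that every cluster point of $(x^k,z^k)$ is an equilibrium pair. A cluster point exists by compactness, and it is unique by Lemma 3.1. □

## 5 The primal-dual algorithm

The following is Algorithm 2 of [11], written without iteration counters. Each step starts from the most recently computed vectors, as in the equations of the proof given there.

> **Algorithm 2** Primal-dual algorithm
>
> **Input:** an instance of Problem 3.1 and $\epsilon>0$
>
> $x_P:=\hat x$, $\;z_D:=\hat z$
>
> **repeat**
>
> $\quad$ **for** $k=1,\dots,m$ **do**
>
> $\qquad x:=\operatorname{argmin}\{S_\varphi(x,z_D):x>0,\ a^k\cdot x=a^k\cdot x_P\}$, $\quad z_D:=\varphi(x)$
>
> $\quad$ **for** $k=1,\dots,q$ **do**
>
> $\qquad z:=\operatorname{argmin}\{S_\varphi(x_P,z):z>0,\ b^k\cdot z=b^k\cdot z_D\}$, $\quad x_P:=\psi(z)$
>
> **until** $S_\varphi(x_P,z_D)<\epsilon$

**Theorem 5.1.** *For every instance of Problem 3.1, Algorithm 2 is well defined. If the stopping test is omitted, $x_P$ and $z_D$ converge to the unique primal and dual optimal solutions $x^*$ and $z^*$. With the test, the algorithm stops after finitely many iterations for every $\epsilon>0$.*

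*Proof.* As long as $x_P\in\mathcal P^+$ and $z_D\in\mathcal D^+$, the right-hand sides of the constraints are the constants $a^k\cdot\hat x$ and $b^k\cdot\hat z$. By Lemma 4.1 and Remark 3.1, the next step is then well defined and preserves both memberships. So they hold throughout.

Consequently the two inner loops do not influence each other (compare [11, Remark 5.1]). The successive values of $z_D$ are the vectors $z^k$ of Algorithm 1. The successive values of $x_P$ are the corresponding vectors for the exchanged problem of Remark 3.1. Theorem 4.4, applied twice, gives $z_D\to z^*$ and $x_P\to x^*$. If $q=0$, the second application is not needed, because $\mathcal P^+=\{x^*\}$.

The limits are the unique optimal solutions by Lemma 3.1. Finally, $S_\varphi(x_P,z_D)\to S_\varphi(x^*,z^*)=0$, so the stopping test is eventually met. □

## 6 An example

We show why the proof in [11] could not simply be shortened. In a given iteration, let $z'$ be the value of $z_D$ before the last step of the first loop, and let $x$ be the minimizer found in that step. Likewise, let $x'$ be the value of $x_P$ before the last step of the second loop, and let $z$ be the minimizer found there. Equation (7) of [11], deduced from its Corollary 3.3, reads

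$$S_\varphi(x,z')+S_\varphi(x',z)=S_\varphi(x,z)+S_\varphi(x',z').\tag{6}$$

Telescoping shows that the left-hand side tends to $0$ and that $S_\varphi(x',z')$ has a limit. Identity (6) is what would force that limit to be $0$. By Lemma 2.1(iii), however, (6) holds only if $(x-x')\cdot(z-z')=0$.

**Example 6.1.** Let $\varphi(t)=1/t$, $\hat x=(1,1,1,1)$, $\hat z=(1,2,1,1)$, and

$$A=\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&0&1&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0&0&1\end{pmatrix}.$$

The last two coordinates of $z_D$ always equal $1$, and $x_P$ always equals $\hat x$. The last step of either loop changes neither vector, so the left-hand side of (6) is $0$.

Suppose an iteration starts with $(z_D)_2>1$, as the first one does. Its first step sets $(z_D)_1=1$. Its second step adds the same number to the first two coordinates, so that $1/z'_1+1/z'_2=2$. Hence $z'_1<1<z'_2$, and the next iteration again starts with $(z_D)_2>1$. In particular $S_\varphi(x',z')=S_\varphi(\hat x,z')>0$. Thus (6) fails in every iteration.

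## 7 Conclusions, further research

The convergence theorem of Mályusz and Varga holds as stated, but the alternation of primal and dual steps is not the reason. The row action method alone converges for every instance of Problem 3.1, so the conditions P1 and P2 of [11, Theorem 4.1] can be dropped. Running both sides remains useful, since it supplies a feasible pair and a stopping test at every iteration.

Our boundedness proof is not constructive. It would be of interest to find an explicit bound for the iterates, and from it an estimate of the number of iterations.

## References

[1] R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103:134–138, 1984.

[2] H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis*, 4(1):27–67, 1997.

[3] L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

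[4] Y. Censor and A. Lent. An iterative row-action method for interval convex programming. *Journal of Optimization Theory and Applications*, 34(3):321–353, 1981.

[5] G. Craciun. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860, 2015; version 3, 2026.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3(1):146–158, 1975.

[7] P. Kas, E. Klafszky, L. Mályusz, and G. Izbirak. Approximation of linear programs by Bregman's $D_F$ projections. *European Journal of Operational Research*, 126(1):69–79, 2000.

[8] V. Kostic and S. Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704, 2021.

[9] N. S. Kukushkin. *Potentials for binary relations and systems of reactions*. Computing Center of the Russian Academy of Sciences, Moscow, 2000.

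[10] L. Mályusz. *Young programming and its application in engineering practice*. PhD thesis, Budapest University of Technology and Economics, 1998. In Hungarian.

[11] L. Mályusz and A. Varga. A new primal-dual algorithm for separable Bregman divergence minimization under linear constraints. Operations Research Report 2019-02, Eötvös Loránd University, 2019.

[12] R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.

[13] OpenAI. Boundedness and persistence of weakly reversible mass-action systems. Preprint, github.com/openai/math, September 25, 2026.

[14] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3):497–510, 1966.
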